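\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathcal{S}^{n-1}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\title{A search problem on the sphere:\\ halfspace queries cannot attain the information bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that a learner of halfspaces who chooses his own examples cannot attain the information bound, when targets and test points are uniformly distributed. At high accuracy the optimal strategy loses between $1/16$ and $0.255$ labels per dimension. For errors above $0.206$ we determine the optimal number of labels per dimension exactly. The same argument shows that tree-structured vector quantizers stay away from the Gaussian rate-distortion function, uniformly in the dimension and at every positive rate.
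\end{abstract}

\section{Introduction}

A point $u$ is drawn uniformly from the unit sphere $\Sph\subset\R^n$, $n\ge2$. We try to locate it by asking whether it lies in certain hemispheres, each chosen in the light of the earlier answers. For $0<\epsilon<1/2$ let $M(n,\epsilon)$ be the least number of questions after which we can name a point at expected geodesic distance at most $\pi\epsilon$ from $u$. With arbitrary yes-no questions this number would be
\[
M_0(n,\epsilon)=(n-1)\log_2\frac1{\sin\pi\epsilon}
\]
up to $O(\log n)$, as one sees by comparing volumes and by covering the sphere with caps \cite{BW}. We will show that hemispheres miss this information bound by a fixed amount per dimension:
\begin{equation}\label{intro1}
\frac n{16}-O(\log n)\;\le\; M(n,\epsilon)-M_0(n,\epsilon)\;\le\;0.255\,n+O(1).
\end{equation}
The lower bound holds for all $n$ and all $\epsilon\le1/7$. The upper bound holds when $\epsilon$ is small enough, depending on $n$. There is a linear gap for every other fixed $\epsilon$ as well, and for $\epsilon>0.206$ we obtain the exact value
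\begin{equation}\label{intro2}
\lim_{n\to\infty}M(n,\epsilon)/n=(\pi/2)\cos^2\pi\epsilon .
\end{equation}

The order $n\log(1/\epsilon)$ is familiar from active learning \cite{FSST,DKM,BL}. The lower bounds known to us are packing arguments as in \cite{KMT}. These apply to arbitrary questions and therefore cannot detect the gap in (\ref{intro1}). In quantization theory Neuhoff and Lee \cite{NL} suggested that trees of hyperplane tests suffer from the roughly cubical shape of their cells (see also \cite{GN}, and \cite{DF} for upper bounds). The number $0.255$ is the classical loss $\frac12\log_2(\pi e/6)$ of the cube \cite{GP}. We know of no earlier proof that some loss persists for all trees as the dimension grows. The constant $\pi/2$ appears in \cite{SKHM} for non-adaptive questions and linear reconstruction.

Our proof observes the target through a Gaussian channel, as in Eldan's stochastic localization \cite{Eldan}. Lemma \ref{gauss} adapts the semigroup and martingale proofs of Gaussian isoperimetry \cite{BaL,BM}. The new steps are Lemmas \ref{harnack} and \ref{tree}.

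\section{Optimal halfspace learning with queries}

Maurer \cite{Maurer} found the optimal rule for learning a random halfspace from random examples. We modify his experiment so that the learner also selects the examples.

\begin{enumerate}
\item A hidden target $u$ is drawn uniformly from $\Sph$.
\item For $i=1,\dots,m$ the learner chooses $x_i\in\Sph$, depending on the labels received so far, and is told $y_i=\sign\langle u,x_i\rangle$.
\item The learner outputs a hypothesis $f\in\Sph$.
\item He is charged with the probability that $f$ and $u$ label a uniformly distributed test point differently.
\end{enumerate}

With $\rho$ the geodesic distance, the expected charge is $\Omega=\E\rho(f,u)/\pi$. Thus $M(n,\epsilon)$ is the number of labels needed for $\Omega\le\epsilon$. Randomization does not help, because the random seed can be fixed. Given the labels, $u$ is uniform on the intersection of $\Sph$ with a convex cone, and the best output is the spherical median of this set, which is unique by \cite{Maurer}. What remains to be optimized is the choice of the queries.

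The learner can always halve the set of consistent hypotheses, so every label can be made to carry a full bit. One might hope that in high dimension there is enough freedom to make this set nearly round as well. Our result shows that there is not. Whenever $\Omega\le1/7$,
\[
\sin\pi\Omega\ge\bigl(2^{1/16}-o(1)\bigr)\,2^{-m/(n-1)},
\]
where $o(1)$ refers to $n\to\infty$ and is uniform in $m$ and in the strategy. No restriction is placed on computation. The bound covers selective sampling from a pool or stream of any size. It also covers comparisons of two points $x,x'$, since these are labels of $x-x'$.

For $m\le n$ the optimal strategy is asymptotically the simplest one: query $m$ orthonormal vectors and output $m^{-1/2}\sum y_ix_i$. Adaptivity is of no use in this range.

We will allow hyperplanes that do not pass through the origin. A strategy is then a binary tree-structured vector quantizer of depth $m$, with a hyperplane test at each node. For a standard Gaussian source with mean squared error $D\le1$ per coordinate we prove
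\[
\frac mn\ge\frac12\log_2\frac1D+\frac{1-D}{16}
\]
in every dimension. The first term is Shannon's rate-distortion function, which unrestricted quantizers approach as $n\to\infty$.

The idea is to consider an observer who sees the target with Gaussian noise of small amplitude $r$. His uncertainty about the codeword of an ideal quantizer is of order $r^2$. His uncertainty about the answer to a balanced halfspace query can only decay like $r$. Unbalanced queries may escape this, but they carry less than a bit.

\section{Proof of the main result}

\begin{notation}\rm
A \emph{query} about $x\in\R^n$ asks whether $\langle v,x\rangle\le c$, where $v\neq0$ and $c$ may depend on the earlier answers. Entropy $H$ and mutual information $I$ are measured in nats. The standard normal density and distribution function are $\varphi$ and $\Phi$. For $p\in[0,1]$ we write $q=1-p$ and
\[
h(p)=-p\ln p-q\ln q,\qquad J(p)=\varphi(\Phi^{-1}(p)),
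\]
so that $h''=-1/(pq)$ and $J''=-1/J$.

For $\tau\ge0$ a random vector $U$ is \emph{$\tau$-log-concave} if its density is $e^{-\tau|x|^2/2}$ times a log-concave function. This property survives conditioning on the answer to a query. We often use Pr\'ekopa's theorem \cite{Prekopa} that marginals of log-concave functions are log-concave.

We set $Y_t=tU+W_t$, where $W$ is a standard Brownian motion in $\R^n$ independent of $U$. The law of $U$ given $(Y_r)_{r\le t}$ depends only on $Y_t$. It is $(\tau+t)$-log-concave if $U$ is $\tau$-log-concave.
\end{notation}

\begin{lemma}\label{elem}
For $p\in[0,1]$

(i) $J(p)^2\le(2/\pi)\,pq$.

(ii) $h(p)\ge\sqrt{2\pi}\,(\ln2)\,J(p)$.

(iii) $h(p)\le2.55\,J(p)+\frac1{100}\bigl(\sqrt{pq}-60\min(p,q)\bigr)$.
\end{lemma}

\begin{proof}
By symmetry let $p=\Phi(-z)$ with $z\ge0$. The function $\lambda(z)=\varphi(z)/\Phi(-z)$ is convex on $\R$ and satisfies $0<\lambda'<1$ \cite{Sampford}. Hence
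\[
J(p)/(pq)=\lambda(z)+\lambda(-z)
\]
decreases from $\infty$ to $\sqrt{8/\pi}$ as $p$ runs through $(0,1/2]$.

(i) The square $[-z,z]^2$ lies in the disc of radius $\sqrt2z$. Comparing their Gaussian measures gives $1-4pq\le1-e^{-z^2}$, which is the claim.

(ii) The function $h-\sqrt{2\pi}(\ln2)J$ is first concave and then convex on $[0,1/2]$. It vanishes at $1/2$ together with its derivative, so it is nonnegative on the convex part. It vanishes at $0$, so it is nonnegative on the concave part too.

(iii) Put $\ell=\ln(1/p)$ and note that $h(p)\le p(\ell+1)$ and $J(p)=p\lambda$. We use the rounded values
\[
(\ell,\lambda)=(6.6077,\,3.2831)\ \text{ at }z=3,\qquad
(\ell,\lambda)=(15.0650,\,5.1865)\ \text{ at }z=5 .
\]
The function $2.55J(p)-h(p)-0.6p$ is first convex and then concave on $[0,1/2]$. It vanishes at $0$ and is positive at $\Phi(-3)$ and at $1/2$. It is therefore positive between these two points, which settles $z\le3$.

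For $z\ge3$ we have $\sqrt q\ge0.99$, and after division by $p$ it suffices to show
\begin{equation}\label{num}
2.55\lambda+0.0099\,e^{\ell/2}-\ell-1.6\ge0 .
\end{equation}
For $\ell\ge15$ this holds even without the first term. Since $d\lambda/d\ell=\lambda-z$ is decreasing, $\lambda$ is concave in $\ell$, so $\lambda\ge1.795+0.225\ell$ for $3\le z\le5$. In this range the left side of (\ref{num}) is at least $2.97725-0.42625\ell+0.0099e^{\ell/2}$. The minimum of this expression is attained at $0.0099e^{\ell/2}=0.8525$ and exceeds $0.03$.
\end{proof}

\begin{lemma}\label{gauss}
Let $U$ be $\tau$-log-concave, let $b$ be a $\{0,1\}$-valued function of $U$, and put $p_t=\Pr\{b=1\mid Y_t\}$.

(i) If $\tau>0$, then $|\Cov(U,b)|\le J(p_0)/\sqrt\tau$, and $\langle v,U\rangle$ has variance at most $1/\tau$ for every unit vector $v$.

(ii) The function $t\mapsto\sqrt{\tau+t}\;\E J(p_t)$ is nondecreasing on $(0,\infty)$.
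\end{lemma}

\begin{proof}
We may assume $0<p_0<1$.

(i) The variable $\langle v,U\rangle$ is $\tau$-log-concave. It can therefore be written as $T(Z)$, with $Z$ standard normal and $T$ nondecreasing and $\tau^{-1/2}$-Lipschitz (the one-dimensional case of \cite{Caffarelli}). This gives the variance bound. Among events of probability $p_0$, the covariance of the indicator with $T(Z)$ is largest for an event $\{Z>z\}$. Because $Z/\sqrt\tau-T(Z)$ is nondecreasing in $Z$, that covariance is at most $\Cov(Z,1_{Z>z})/\sqrt\tau=J(p_0)/\sqrt\tau$.

(ii) The filtering equation \cite[Chapter 8]{LS} states that $p_t$ is a continuous martingale with $d\langle p\rangle_t=|\Cov(U,b\mid Y_t)|^2dt$. It stays in $(0,1)$, and by (i) we have $d\langle p\rangle_t\le J(p_t)^2dt/(\tau+t)$. By It\^o's formula the drift of $\sqrt{\tau+t}\,J(p_t)$ is
\[
\frac{J(p_t)}{2\sqrt{\tau+t}}\,dt-\frac{\sqrt{\tau+t}}{2J(p_t)}\,d\langle p\rangle_t\ \ge0 .
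\]
The process is bounded on finite intervals, so it is a submartingale.
\end{proof}

We want to transfer (ii) from $J$ to $h$. The difficulty is that $h/J$ is unbounded near $0$ and $1$. The next lemma limits the weight of such extreme values when $b$ is the answer to a balanced query.

\begin{lemma}\label{harnack}
Let $(Z,Y)$ have a log-concave density on $\R\times\R^n$, and suppose that $0.48\le\Pr\{Z\le c\}\le0.52$. Then $p=\Pr\{Z\le c\mid Y\}$ satisfies
\[
\E\sqrt{pq}\le60\,\E\min(p,q).
\]
\end{lemma}

\begin{proof}
Let $k(z,y)$ be the joint density, let $F$ be the distribution function of $Z$, and put
\[
P_+(x,y)=\int_x^\infty k(z,y)\,dz,\qquad P_-(x,y)=\int_{-\infty}^xk(z,y)\,dz .
\]
These functions are log-concave in $(x,y)$. Minima and geometric means preserve log-concavity, so by Pr\'ekopa's theorem
\[
G(x,x')=\int\min\{P_+(x,y),P_-(x',y)\}\,dy,\qquad
B(x)=\int\sqrt{P_+(x,y)P_-(x,y)}\,dy
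\]
are log-concave. The function $G$ is also continuous. With $A(x)=G(x,x)$ we have $A\le B$, and the claim is $B(c)\le60A(c)$.

\emph{Step 1: $\sup A\le0.48^{-e/2}A(c)$.} At almost every $s$ with $A(s)>0$ the derivative $\gamma=(\ln A)'(s)$ exists, $F'(s)=\int k(s,y)dy>0$, and $s$ is a Lebesgue point of the $L^1$-valued map $z\mapsto k(z,\cdot)$. Fix such an $s$. As $\eta\to0$,
\[
P_\pm(s\pm\eta,\cdot)=P_\pm(s,\cdot)-\eta\,k(s,\cdot)+o(\eta)\quad\text{in }L^1,
\]
so that $G(s+\eta,s-\eta)=A(s)-\eta F'(s)+o(\eta)$. We thus know the derivatives of the concave function $\ln G$ along both diagonals at $(s,s)$, and they determine its supporting plane. For $x<x'$ this gives
\[
F(x')-F(x)\le G(x,x')\le A(s)\exp\Bigl(\gamma\Bigl(\frac{x+x'}2-s\Bigr)+\frac{F'(s)(x'-x)}{2A(s)}\Bigr).
\]
The first inequality holds because $P_+(x,y)$ and $P_-(x',y)$ are both at least $\int_x^{x'}k(z,y)dz$.

Suppose $\gamma<0$. Divide $(s,\infty)$ into consecutive intervals of length $l=2A(s)/F'(s)$ and sum:
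\[
1-F(s)\le eA(s)\sum_{j\ge0}e^{\gamma(j+1/2)l}=\frac{eA(s)}{2\sinh(|\gamma|l/2)}\le\frac{eF'(s)}{2|\gamma|}.
\]
If $\gamma>0$ we do the same on $(-\infty,s)$. Altogether
\[
-\frac e2\,\frac{F'}{1-F}\le(\ln A)'\le\frac e2\,\frac{F'}{F}\qquad\text{a.e. on }\{A>0\}.
\]
Start at any point $s$ with $A(s)>0$ and integrate towards $c$, using the left inequality if $s<c$ and the right one if $s>c$. We find that $A$ never drops below $0.48^{e/2}A(s)$ on the way.

\emph{Step 2: $\int B\le(1+\pi/2)\int A$.} Let $F_y$ be the distribution function of $Z$ given $Y=y$. Its density is log-concave, so $j=F_y'\circ F_y^{-1}$ is positive and concave on $(0,1)$ \cite{Bobkov}. Hence $v/j(v)$ is nondecreasing, while $\sqrt{(1-v)/v}$ is decreasing and has mean value $1+\pi/2$ on $(0,1/2)$. Chebyshev's integral inequality gives
\[
\int_0^{1/2}\frac{\sqrt{v(1-v)}}{j(v)}\,dv\le\Bigl(1+\frac\pi2\Bigr)\int_0^{1/2}\frac v{j(v)}\,dv .
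\]
We add the corresponding inequality on $(1/2,1)$ and substitute $v=F_y(x)$ to get
\[
\int\sqrt{F_y(1-F_y)}\,dx\le\Bigl(1+\frac\pi2\Bigr)\int\min(F_y,1-F_y)\,dx .
\]
Now average over $Y$.

\emph{Step 3.} By log-concavity and $A\le B$,
\[
B\Bigl(\frac{2c+x}3\Bigr)\ge B(c)^{2/3}A(x)^{1/3}\ge\Bigl(\frac{B(c)}{\sup A}\Bigr)^{2/3}A(x).
\]
Integrate over $x$. Since $0<\int A<\infty$, Step 2 gives $(B(c)/\sup A)^{2/3}\le3(1+\pi/2)$. With Step 1 we obtain
\[
B(c)\le(3+3\pi/2)^{3/2}\,0.48^{-e/2}A(c)\le21.5\cdot2.72\,A(c)\le60A(c).
\]
\end{proof}

\begin{lemma}\label{tree}
Let $U$ be $\tau$-log-concave and let $L$ be the list of answers to $m$ queries about $U$. For $0<s<t$ and $\beta=0.68\sqrt{(\tau+s)/(\tau+t)}$,
\[
I(L;Y_t)-\beta I(L;Y_s)\le(1-\beta)\,m\ln2 .
\]
\end{lemma}

\begin{proof}
Conditioned on earlier answers, $U$ is still $\tau$-log-concave and independent of $W$. By the chain rule it is enough to treat a single answer $b$. Define $p_t$ as in Lemma \ref{gauss} and put $w=\ln2-h(p_0)\ge0$. Since $I(b;Y_t)=h(p_0)-\E h(p_t)$, we have to prove
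\begin{equation}\label{one}
(1-\beta)w+\E h(p_t)\ge\beta\,\E h(p_s).
\end{equation}
We have $\sqrt{2\pi}\ln2>1.737>0.68\cdot2.55$. Lemma \ref{elem}(ii), Lemma \ref{gauss}(ii) and Lemma \ref{elem}(iii) therefore give
\[
\E h(p_t)\ge2.55\,\beta\,\E J(p_s)\ge\beta\bigl(\E h(p_s)-v\bigr),
\]
where $v=\frac1{100}\E\bigl[\sqrt{p_sq_s}-60\min(p_s,q_s)\bigr]$.

If $|p_0-1/2|\le0.02$, then $v\le0$ by Lemma \ref{harnack}, because the queried linear functional and $Y_s$ have a jointly log-concave density. Otherwise $w\ge2(0.02)^2=1/1250$ by Pinsker's inequality, and
\[
v\le\frac1{100}\max_{x\ge0}(\sqrt x-60x)=\frac1{24000}<(1-\beta)w .
\]
In both cases (\ref{one}) follows.
\end{proof}

The last lemma serves for the upper bound. Bisection alone changes the sides of a box only by powers of two, so we use oblique cuts to correct its shape.

\begin{lemma}\label{cubes}
Let $P$ be a parallelepiped of volume $V$ in $d$-dimensional Euclidean space and let $\eta>0$. For all large $m$ there is a strategy with $m$ queries which locates any point of $P$ in a cube of side at most $(1+\eta)(2^{-m}V)^{1/d}$.
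\end{lemma}

\begin{proof}
Say that we are in state $A$, where $A$ is a matrix with $\det A>0$, if every coordinate of $Ax$ has been located in an interval of length one. Initially $\det A=1/V$. One query doubles a row of $A$.

Let $E$ be the shear which adds $c$ times row $j$ to row $i$. After $K$ bisections of $(Ax)_j$ we know $(EAx)_i$ up to an interval of length $1+|c|2^{-K}$. We then bisect each coordinate of $EAx$ other than the $j$-th $K$ times. These $dK$ queries lead to the state $2^KEA/(1+|c|2^{-K})$.

Now spend fewer than $d$ queries to make the remaining number divisible by $d$, and let $A$ be the resulting state. The matrix $(\det A)^{1/d}A^{-1}$ has determinant one, so it is a product of shears. Carry them out with a large fixed $K$, and use the remaining queries to double all rows equally often. The final state is a multiple of the identity. If $K$ is large enough, its determinant is at least $(1+\eta)^{-d}2^m/V$.
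\end{proof}

\begin{theorem}\label{main}
(i) Let $U$ be standard Gaussian in $\R^n$, let $\hat U$ be a function of the answers to $m$ queries, and suppose $\E|U-\hat U|^2=nD$ with $D\le1$. Then
\[
\frac mn\ge\frac\pi2(1-D)\qquad\text{and}\qquad\frac mn\ge\frac12\log_2\frac1D+\frac{1-D}{16}.
\]

(ii) For all $n\ge2$ and $0<\epsilon\le1/7$,
\[
M(n,\epsilon)\ge M_0(n,\epsilon)+\frac n{16}-3\log_2n-10 .
\]

(iii) For every $\epsilon\in(0,1/2)$,
\[
\liminf_{n\to\infty}\frac{M(n,\epsilon)}n\ge\max\Bigl\{\frac\pi2\cos^2\pi\epsilon,\ \log_2\frac1{\sin\pi\epsilon}+\frac{\cos^2\pi\epsilon}{16}\Bigr\}.
\]
If $\cos^2\pi\epsilon<2/\pi$, then (\ref{intro2}) holds, and orthonormal queries attain the limit.

(iv) For every $n\ge2$,
\[
\limsup_{\epsilon\to0}\bigl(M(n,\epsilon)-M_0(n,\epsilon)\bigr)\le\frac{n-1}2\log_2\frac{\pi e}6+2 .
\]
\end{theorem}

\begin{proof}
In (i)--(iii) the vector $U$ is standard Gaussian, so $\tau=1$. The target on the sphere is $u=U/|U|$, which is independent of $|U|$.

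(i) Let $\mu_j$ be the conditional mean of $U$ after $j$ answers. Given these answers, let the next one $b$ equal $1$ with probability $p$. The conditional expectation of $|\mu_{j+1}-\mu_j|^2$ is $|\Cov(U,b)|^2/(pq)$, or zero if $pq=0$. This is at most $2/\pi$ by Lemma \ref{gauss}(i) and Lemma \ref{elem}(i). Thus $nD\ge n-\E|\mu_m|^2\ge n-2m/\pi$, which is the first inequality. It implies the second for $D\ge0.188$, because
\begin{equation}\label{low}
\frac\pi2(1-D)\ge\frac12\log_2\frac1D+\frac{1-D}{16}\qquad(0.188\le D\le1).
\end{equation}
Indeed the difference of the two sides is concave in $D$ and nonnegative at both endpoints.

For smaller $D$ we prove an estimate which will also be used in (ii). Fix $\delta>0$ with $\delta^2<1/5$ and define
\[
1+s=\frac{1-\delta^2}{4\delta^2},\qquad1+t=36(1+s),\qquad\beta=\frac{0.68}6 .
\]
Let $V$ be a discrete function of $U$, and let $\hat U$ and $\xi\ge0$ be functions of $V$ with $\E[\,|U-\hat U|^2\mid V]\le n\delta^2\xi^2$. We claim that
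\begin{equation}\label{leaf}
I(V;Y_t)-\beta I(V;Y_s)\ge(1-\beta)\,n\Bigl(\ln\frac1\delta+\frac{\ln2}{16}\Bigr)-n(\E\xi-1)_+ .
\end{equation}

We have $I(V;Y_r)=I(U;Y_r)-I(U;Y_r\mid V)$. For any input with finite second moment, the derivative of $I(U;Y_r)$ in $r$ is half the minimum mean squared error of estimating $U$ from $Y_r$ \cite{GSV}. So the left side of (\ref{leaf}) equals
\[
\frac12\int_0^t(1-\beta1_{r\le s})\Bigl(\frac n{1+r}-\E\bigl|U-\E[U\mid V,Y_r]\bigr|^2\Bigr)dr .
\]
Given $V$, the best convex combination of $\hat U$ and $Y_r/r$ has mean squared error at most $n\delta^2\xi^2/(1+r\delta^2\xi^2)$. The last display is therefore at least $n(\psi(1/\delta)-\E\psi(\xi))$, where
\[
\psi(x)=\tfrac12\ln(1+Tx^2)-\tfrac\beta2\ln(1+Sx^2),
\]
\[
T=t\delta^2=9-10\delta^2\in[7,9],\qquad S=s\delta^2=(1-5\delta^2)/4\in[0,1/4].
\]

The function $\psi$ lies below its tangent at $1$. To see this, note that
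\[
\psi'(x)=\frac{Tx}{1+Tx^2}-\frac{\beta Sx}{1+Sx^2},\qquad0.85\le\psi'(1)\le0.9,\qquad\psi(1)\ge1.02 .
\]
Comparing term by term, $\psi'\ge\psi'(1)$ on $[1/7,1]$ and $\psi'\le\psi'(1)$ on $[1,2]$. For $x\ge2$ we have $\psi'(x)\le1/2$. For $0\le x\le1/7$ we have $\psi(x)\le9/98<\psi(1)-\psi'(1)$. It follows that $\E\psi(\xi)\le\psi(1)+(\E\xi-1)_+$. Finally
\[
\psi(1/\delta)-\psi(1)=(1-\beta)\ln\frac1\delta+\frac\beta2\ln5-\frac12\ln\frac{10}9,
\]
and
\begin{equation}\label{const}
\frac\beta2\ln5-\frac12\ln\frac{10}9>0.0385>(1-\beta)\frac{\ln2}{16}.
\end{equation}
This proves (\ref{leaf}).

If $D<1/5$, take $\delta^2=D$, let $V=L$ be the list of answers, and let $\xi^2=\E[\,|U-\hat U|^2\mid L]/(nD)$. Then $\E\xi\le1$, and Lemma \ref{tree} with (\ref{leaf}) gives $m/n\ge\frac12\log_2(1/D)+1/16$.

(ii) Consider a strategy with $m$ queries and $\E\rho(f,u)\le\pi\epsilon$. Put $\delta=\sin\pi\epsilon$, so that $\delta^2<1/5$. The distance from $U$ to the line $\R f$ is $|U|\sin\rho(f,u)$. By independence and Jensen's inequality its expectation is at most $\sqrt n\,\delta$.

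We locate $R=\langle f,U\rangle$ with $k=\lceil\log_2(2\pi n/\delta)\rceil$ further queries, which place $\arctan(R/\sqrt n)$ in one of $2^k$ equal parts of $(-\pi/2,\pi/2)$. Let $\hat R$ correspond to the endpoint nearer to zero. Then $|R-\hat R|\le\pi2^{-k}\sqrt n(1+R^2/n)$, so $\E|R-\hat R|\le\delta/\sqrt n$. Put
\[
\hat U=\hat Rf,\qquad N=\bigl\lceil\sqrt n\,|U-\hat U|/\delta\bigr\rceil .
\]
Then $\E N\le n+2$, and comparison with a geometric distribution gives $H(N)\le1+\ln(n+3)$.

Let $L$ be the list of all $m+k$ answers, and apply (\ref{leaf}) with $V=(L,N)$ and $\xi=N/n$. We have $I(V;Y_t)\le I(L;Y_t)+H(N)$ and $I(V;Y_s)\ge I(L;Y_s)$. Lemma \ref{tree} now yields
\[
m+k\ge n\log_2\frac1\delta+\frac n{16}-\frac{3+\ln(n+3)}{(1-\beta)\ln2}.
\]
Since $k\le\log_2(1/\delta)+\log_2(4\pi n)$ and $(1-\beta)\ln2>0.614$, this implies (ii).

(iii) Consider strategies with $m/n\to\alpha<\infty$ along a sequence of dimensions. We write $o_P(a_n)$ for a variable whose quotient by $a_n$ tends to zero in probability. We first show that
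\begin{equation}\label{conc}
|\mu_m|^2\le2m/\pi+o_P(n).
\end{equation}
Divide the queries into $k=\lceil n^{1/5}\rceil$ consecutive blocks of length at most $l=\lceil m/k\rceil$, and let $\Delta_1,\dots,\Delta_k$ be the increments of $\mu$ over the blocks. The variance bound of Lemma \ref{gauss}(i), applied at the start of block $j$, gives $\E\langle\Delta_i,\Delta_j\rangle^2\le\E|\Delta_i|^2\le n$ for $i<j$. So the cross terms in $|\sum\Delta_i|^2$ add up to $o_P(n)$.

Condition on the start of block $i$. An outcome of the block with probability $p$ has $|\Delta_i|\le J(p)/p\le\sqrt{2\ln(1/p)}$, again by Lemma \ref{gauss}(i). There are at most $2^l$ outcomes, so $\ln(1/p)$ exceeds $l\ln2+x$ with probability at most $e^{-x}$. Hence $\E|\Delta_i|^4=O((l+1)^2)$. The difference between $\sum|\Delta_i|^2$ and the sum of the conditional expectations of its terms thus has second moment $O(k(l+1)^2)=o(n^2)$. The latter sum is at most $2m/\pi$ by the proof of (i). This proves (\ref{conc}).

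Now $\langle f,U\rangle\le|\mu_m|+\langle f,U-\mu_m\rangle$, and the last term has second moment at most one. Since $|U|/\sqrt n\to1$ in probability,
\[
\cos\rho(f,u)\le\sqrt{2\alpha/\pi}+o_P(1).
\]
So $\E\rho(f,u)\le\pi\epsilon$ forces $\alpha\ge(\pi/2)\cos^2\pi\epsilon$. The second lower bound follows from (ii) if $\epsilon\le1/7$. Otherwise it follows from the first one and (\ref{low}), because $\sin^2(\pi/7)>0.188$.

Conversely let $0<\alpha<1$. Query the first $m$ basis vectors $e_i$ and output $f=m^{-1/2}\sum y_ie_i$. Then
\[
\cos\rho(f,u)=\frac{\sum_{i\le m}|U_i|}{\sqrt m\,|U|}\to\sqrt{2\alpha/\pi}
\]
in probability, which proves (\ref{intro2}).

(iv) Put $d=n-1$, let $\omega$ be the surface area of $\Sph$, and fix $0<\eta<1$. We ask for the sign of $u_n$ and pass to the coordinates $(u_1,\dots,u_d)/u_n$, in which affine hyperplanes correspond to great spheres. We then make $k$ rounds of queries. In each round we cut the current box at the conditional median of each coordinate in turn. These $K=kd+1$ queries produce boxes of spherical area $2^{-K}\omega$.

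The box containing $u$ is unbounded with probability at most $2d\,2^{-k}$. On a bounded box the density is bounded above and below by positive constants, so all later cuts shorten the sides by a fixed factor. Hence the box shrinks to a point almost surely as $k\to\infty$. Call a bounded box \emph{good} if on it the spherical length element agrees with a constant Euclidean one up to a factor $1+\eta$. Fix $k$ so that the box is good with probability at least $1-\eta$.

In a good box we apply Lemma \ref{cubes}, for this Euclidean structure, with the remaining $m-K$ queries. We obtain cubes of side at most $a=(1+\eta)^2(2^{-m}\omega)^{1/d}$, and we output the point of the box nearest to the center of the cube. There are at most $2^m$ cubes altogether, and the integral over a cube of the distance to its center is at most $a^{d+1}\sqrt{d/12}$. The good boxes therefore contribute to $\E\rho(f,u)$ at most
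\[
(1+\eta)^{d+1}\,2^m\omega^{-1}a^{d+1}\sqrt{d/12}=(1+\eta)^{3d+3}(2^{-m}\omega)^{1/d}\sqrt{d/12}.
\]

In any other box we ask for the signs of all coordinates of $u$ and project the resulting orthant centrally onto a simplex. This map is bi-Lipschitz, and it takes the remaining cell to a convex set of volume at most $C2^{-K}$. Here $C$ denotes constants depending only on $n$. By John's ellipsoid theorem this set lies in a parallelepiped of volume at most $C2^{-K}$. After applying Lemma \ref{cubes}, any consistent output is within distance $C2^{-m/d}$ of $u$. These boxes contribute at most $C\eta2^{-m/d}$.

Letting $m\to\infty$ and then $\eta\to0$, we see that the optimal strategies satisfy
\[
\limsup_{m\to\infty}\,2^{m/d}\,\E\rho(f,u)\le\omega^{1/d}\sqrt{d/12}\le2^{1/d}\sqrt{\pi e/6},
\]
where we used the Stirling estimate $\omega\le2(2\pi e/d)^{d/2}$. Solving for $m$ and rounding up gives (iv).
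\end{proof}

\textbf{Remark.} The loss at high accuracy is not peculiar to Gaussian sources. Let $U$ be any log-concave vector, with differential entropy $\mathcal H$. Take $\tau=0$, $s=1/(4D)$ and $t=9/D$ in Lemma \ref{tree}. We have $I(U;Y_r)=\mathcal H+\frac n2\ln\frac r{2\pi e}+o(1)$ as $r\to\infty$, and the error of estimating $U$ from $(L,Y_r)$ is at most $nD/(1+rD)$. With (\ref{const}) this gives
\[
m\ge\frac{\mathcal H}{\ln2}-\frac n2\log_2(2\pi eD)+\frac n{16}-o(1)\qquad(D\to0),
\]
which exceeds Shannon's lower bound by $1/16$ bit per dimension.

We have not determined the exact loss at high accuracy. The constant $1/16$ is not optimal, and it remains open whether the cubes of part (iv) are best possible.

\end{document}
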